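# Stable Sets of Fixed Points and Equilibria for Compact Set-Valued Maps in Locally Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a product of convex subsets of Hausdorff locally convex spaces, and let $G:X\rightrightarrows X$ be a product of compact maps with closed graphs and nonempty convex, or acyclic, values. The stable set of a closed neighborhood $U$ consists of the points from which some orbit of $G$ stays in $U$ forever. We prove that $G$ has a fixed point all of whose isolating neighborhoods have stable sets of finite homological codimension. If $X$ is infinite dimensional, the stable set of every closed neighborhood of this point, isolating or not, contains a nondegenerate continuum. Examples show that isolation is needed in the first statement and that dimension one is optimal in the second. The result strengthens the fixed point theorem of Hervés-Beloso and Patriche and Browder's theorem on non-ejective fixed points. We apply it to abstract economies with any number of agents.

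## 1. Introduction

Since the work of Nash [18] and Debreu [6], equilibria have been obtained as fixed points of set-valued maps. Fan [9] and Glicksberg [11] extended Kakutani's theorem to locally convex spaces, and Himmelberg [16] allowed the domain to be noncompact. Hervés-Beloso and Patriche [15, Theorem 3.1] proved a collective version for almost w-upper semicontinuous maps. In the line begun by Eilenberg and Montgomery [8], convex values have been replaced by acyclic ones, also for compositions and families of maps [12], [20], [21]. For other weakenings of continuity, see He and Yannelis [14].

These existence theorems do not describe the adjustment process $x^{n+1}\in G(x^n)$ near the fixed point. In finite dimensions, the only fixed point may repel all nearby points. Browder [3] showed that this is impossible for a continuous self-map of an infinite dimensional compact convex subset of a Banach space. Such a map has a *non-ejective* fixed point: each of its neighborhoods contains an orbit starting at some other point. Nussbaum [19] extended this result and applied it to delay equations. Set-valued versions were studied by Fenske and Peitgen [10], for repulsive points, and by Andres and Górniewicz [1]. To our knowledge, the set-valued ejective case has been available only under additional assumptions on the map.

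In this paper we obtain a stronger conclusion than that of [15, Theorem 3.1], under weaker hypotheses. The fixed point can be chosen so that the stable set of each of its isolating neighborhoods has finite codimension. For a prescribed nested family of isolation scales we also give a bound on the codimension, and this bound is attained. In economic terms, finitely many agents can choose their initial actions so that some adjustment path stays in such a neighborhood, whatever the initial actions of the others.

If the domain is infinite dimensional, we obtain a continuum in the stable set of every closed neighborhood, with no isolation assumption. Thus Browder's theorem holds for compact admissible set-valued maps in locally convex spaces, with a continuum in place of a single point.

The mere existence of a fixed point for such maps is known [20], [21]; our contribution is the information on stable sets. We use chain approximations as in Begle [2] and Siegberg and Skordev [22], and the notion of codimension used by Daverman and Walsh [5]. Passing from high iterates to the map itself is a standard idea of asymptotic fixed point theory [3], [19]. Isolation and chain recurrence come from Conley [4]. For single-valued maps on absolute neighborhood retracts, Lemma 2.5 is related to Mrozek's computation of the fixed point index from index pairs [17]. Our argument needs no index pairs.

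Section 2 contains the definitions and lemmas. The fixed point theorem and the examples are in Section 3, and the equilibrium results are in Section 4.

## 2. Preliminaries and Notation

Let $X$ be a nonempty convex subset of a Hausdorff locally convex space $E$, and let $D\subseteq X$ be nonempty and compact. For subsets of $X$, topological notions are relative to $X$. We write $\mathcal N$ for the family of open absolutely convex neighborhoods of $0$ in $E$. A *polytope* $P$ is the convex hull of a nonempty finite set, and $\operatorname{ri}P$ is its relative interior. For $V\in\mathcal N$, put
$$w(V)=\min\{\dim P:\ P\subseteq X\text{ is a polytope and }D\subseteq P+V\}.$$
This number is finite because $D$ is compact. For a finite set $F\subseteq X$, the *Schauder projection* is a continuous map $\pi:F+V\to\operatorname{co}F$ with $\pi(x)-x\in V$.

For a set-valued map $S$, the map $\overline S$ has as its graph the closure of $\operatorname{Gr}S$. All chains and (co)homology groups have coefficients in one fixed field. Singular homology is denoted by $H_*$, singular chains by $\mathcal S(\cdot)$, and the support of a chain $c$ by $|c|$.

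**Definition 2.1** A compact Hausdorff space is *acyclic* if it is nonempty and its reduced Čech cohomology vanishes. A map $G$ from $X$ to a compact Hausdorff space is *admissible* if $G(x)=g(p^{-1}(x))$, where $Z$ is a Hausdorff space, $g$ is continuous on $Z$, and $p:Z\to X$ is a closed continuous surjection with compact acyclic fibers (compare [12]).

An admissible map is upper semicontinuous with compact values, so its graph is closed. A map into a compact Hausdorff space with closed graph and acyclic values is admissible, with $Z=\operatorname{Gr}G$. Nonempty compact convex sets are acyclic.

We use the following standard facts.

**(F1)** A continuous surjection between compact Hausdorff spaces with acyclic fibers induces an isomorphism in Čech cohomology (Vietoris–Begle; [23, Theorem 6.9.15]).

**(F2)** For an open cover $\mathcal U$ of a space $Z$, let $C(Z,\mathcal U)$ be the chain complex generated by the tuples of points lying in a common member of $\mathcal U$. If $Z$ is compact and acyclic, then for each $k$ there is a refinement $\mathcal U'$ such that every reduced $k$-cycle of $C(Z,\mathcal U')$ bounds in $C(Z,\mathcal U)$.

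Indeed, we may take $\mathcal U$ finite. By Dowker's theorem [7], the reduced $k$-th cohomology of $C(Z,\mathcal U)$ is finite dimensional, and the direct limit over refinements is reduced Čech cohomology. Hence this space maps to zero for some refinement, and we dualize.

**(F3)** If $O\subseteq\mathbb R^n$ is open and $Y$ is closed in $O$, then $H_q(O,O\setminus Y)\cong\check H_c^{\,n-q}(Y)$ [23, Theorem 6.9.10]. If this group is nonzero, $Y$ is nonempty and has covering dimension at least $n-q$.

The first lemma connects Definition 2.1 with the hypotheses of [15].

**Lemma 2.1** *Let $X=\prod_{i\in I}X_i$, where $X_i$ is convex in a Hausdorff locally convex space $E_i$, and let $D_i\subseteq X_i$ be compact.*

*(a) Let $S_i:X\rightrightarrows X_i$ and $S_i^V(x)=(S_i(x)+V)\cap D_i$, where $V$ ranges over the open absolutely convex neighborhoods of $0$ in $E_i$. Then*
$$\overline{S_i}(x)\cap D_i=\bigcap_V\overline{S_i^V}(x).$$
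*If all the sets $\overline{S_i^V}(x)$ are nonempty and convex, so is their intersection.*

*(b) If the maps $G_i:X\rightrightarrows D_i$ are admissible, so is $x\mapsto\prod_iG_i(x)$.*

*Proof* (a) Let $y\in\overline{S_i}(x)\cap D_i$, and let $(x_\alpha,y_\alpha)\in\operatorname{Gr}S_i$ converge to $(x,y)$. Eventually $y\in S_i^V(x_\alpha)$, so $y\in\overline{S_i^V}(x)$.

Conversely, let $y$ belong to the intersection. Then $y\in D_i$, and for every $V$, every neighborhood of $x$ contains a point $x'$ with $S_i(x')\cap(y+2V)\neq\emptyset$. Thus $y\in\overline{S_i}(x)$; this inclusion is [15, Lemma 2.2]. The last assertion holds because the sets form a downward directed family of compact sets.

(b) Let $(Z_i,p_i,g_i)$ represent $G_i$. A product of perfect maps is perfect. Restricting $\prod p_i$ to the preimage of the diagonal of $X^I$ therefore gives a perfect map onto $X$ with fibers $\prod_ip_i^{-1}(x)$. These are acyclic, by (F1) for finite products and by continuity of Čech cohomology in general. Take $g=\prod g_i$. $\square$

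**Definition 2.2** The *codimension* of a closed set $Y\subseteq X$ is
$$\operatorname{codim}Y=\inf\{q\ge0:\ H_q(O,O\setminus Y)\ne0\text{ for some open }O\subseteq X\},$$
where $\inf\emptyset=\infty$.

For closed sets $Y'\subseteq Y$ we have $\operatorname{codim}Y'\ge\operatorname{codim}Y$, by the exact sequence
$$H_q(O,O\setminus Y)\to H_q(O,O\setminus Y')\to H_{q-1}(O\setminus Y',O\setminus Y).$$
Sets of finite codimension are large in several concrete senses.

**Lemma 2.2** *Let $Y\subseteq X$ be closed, with $\operatorname{codim}Y=q<\infty$.*

*(a) There are a compact set $C\subseteq X$ and $V\in\mathcal N$ such that $h(C)\cap Y\neq\emptyset$ for every continuous $h:C\to X$ satisfying $h(x)-x\in V$ on $C$.*

*(b) If $E=\prod_iE_i$ and $X=\prod_iX_i$, there is a finite set $J\subseteq I$ such that $Y$ projects onto $\prod_{i\notin J}X_i$.*

*(c) There is a polytope $P_0\subseteq X$ such that, for every polytope $P$ with $P_0\subseteq P\subseteq X$, the set $Y\cap\operatorname{ri}P$ is nonempty and has dimension at least $\dim P-q$.*

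*Proof* (a) Let $c$ represent a nonzero class in $H_q(O,O\setminus Y)$, and put $C=|c|$. Choose $V$ with $X\cap(C+V)\subseteq O$ and $(|\partial c|+V)\cap Y=\emptyset$. The linear homotopy shows that $h_\#c$ represents the same class as $c$. Its support must therefore meet $Y$.

(b) For some finite $J$, the set $V$ contains all vectors whose coordinates in $J$ vanish. Apply (a) to the map that replaces the coordinates outside $J$ by prescribed values.

(c) Let $\pi:C\to P_0$ be a Schauder projection with $\pi(x)-x\in V/2$. Given $P$, take $a\in\operatorname{ri}P$ and $h=(1-t)\pi+ta$. For small $t>0$, the map $h$ is as in (a) and takes values in $O'=O\cap\operatorname{ri}P$. Hence $h_\#c$ is nonzero in $H_q(O',O'\setminus Y)$, and (F3) applies. $\square$

For the rest of this section, $G:X\rightrightarrows D$ is admissible. Its fixed point set $\operatorname{Fix}G$ is compact, possibly empty. An *orbit* is a sequence $(x^n)_{n\ge0}$ with $x^{n+1}\in G(x^n)$. A *two-sided orbit* is such a sequence indexed by $\mathbb Z$.

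For $x,y\in X$ and $V\in\mathcal N$, write $x\to_Vy$ if $(x,y)\in\operatorname{Gr}G+(V\times V)$. A *$V$-chain* is a sequence $x^0\to_V\cdots\to_Vx^n$ with $n\ge1$. It is *closed* if $x^n=x^0$.

**Definition 2.3** Let $U\subseteq X$ be closed.

1) The *stable set* $W(U)$ is the set of initial points of orbits contained in $U$.

2) The *chain recurrent set* $R(U)$ is the set of points that lie, for every $V\in\mathcal N$, on a closed $V$-chain contained in $U+V$.

3) The set $U$ is *isolating* if, for some $V\in\mathcal N$, every closed $V$-chain contained in $U+V$ is contained in $U$. Such a $V$ is called a *gap* of $U$.

Both $W(U)$ and $R(U)$ increase with $U$. If $U_1,\dots,U_m$ have gaps $V_1,\dots,V_m$, then $\bigcap U_k$ has the gap $\bigcap V_k$.

**Lemma 2.3** *Let $U\subseteq X$ be closed.*

*(a) If $C\subseteq X\setminus W(U)$ is compact, there are $N\ge1$ and $V\in\mathcal N$ such that no $V$-chain $x^0,\dots,x^N$ in $U+V$ starts in $C+V$. In particular, $W(U)$ is closed.*

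*(b) The set $R(U)$ is compact and contains $U\cap\operatorname{Fix}G$. Each of its points lies on a two-sided orbit in $U$, so $R(U)\subseteq W(U)$.*

*(c) If $R(U)\subseteq\operatorname{int}U$, then $U$ is isolating.*

*(d) If $O\supseteq\operatorname{Fix}G$ is open, there is $V\in\mathcal N$ such that $x\to_Vx$ implies $x\in O$.*

*Proof* Let $V_\alpha$ shrink to $0$ along a universal net. Points of $D+V_\alpha$ then converge to a point of $D$, and the same holds for $C$. The relations $x_\alpha\to_{V_\alpha}y_\alpha$ and $x_\alpha\in U+V_\alpha$ pass to limits in $X$ as $y\in G(x)$ and $x\in U$. Note also that $x\to_Vy$ implies $y\in D+V$.

(a) If there were such a chain for every pair $(N,V)$, the termwise limits would form an orbit in $U$ starting in $C$. Taking $C$ to be a point shows that $X\setminus W(U)$ is open.

(b) Moving one point of a closed $V$-chain in $U+V$ by a vector of $V$, within $X$, gives a closed $2V$-chain in $U+2V$. Hence $R(U)$ is closed. It lies in $D$ and clearly contains the fixed points in $U$. Given $x\in R(U)$, extend the closed chains through $x$ periodically and take termwise limits. This gives a two-sided orbit in $U$ through $x$.

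(c) Otherwise, for every $V$, some closed $V$-chain in $U+V$ contains a point $x_V\notin U$. These points have a cluster point $x\in D\setminus\operatorname{int}U$. Moving $x_V$ to $x$, as in (b), shows that $x\in R(U)$, a contradiction.

(d) Otherwise, passing to the limit gives a fixed point outside $O$. $\square$

By (b) and (c), $U$ is isolating whenever all two-sided orbits in $U$ lie in its interior, which is Conley's condition.

Let $K$ be a triangulation of a polytope $|K|\subseteq X$ of dimension $d$. Write $C(K)$ for its oriented chain complex and $b_\sigma$ for the barycenter of a simplex $\sigma$. We call $K$ *$V$-fine* if $\sigma-\sigma\subseteq V$ for every $\sigma$. An ordering of the vertices gives the usual chain map $\iota:C(K)\to\mathcal S(|K|)$.

For $x\in|K|$, choose a vertex $v(x)$ with the largest barycentric coordinate at $x$. Call a set *$K$-small* if each barycentric coordinate varies on it by less than $1/(d+1)$. If $x_0,\dots,x_k$ lie in a $K$-small set, all the $v(x_j)$ are vertices of the smallest simplex containing $x_0$. Thus
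$$(x_0,\dots,x_k)\mapsto[v(x_0),\dots,v(x_k)]\tag{1}$$
defines a chain map on such tuples, with value $0$ when a vertex is repeated.

The subdivision operator of [13, Proposition 2.21] makes singular chains $K$-small without enlarging supports. Following it by (1), applied to the vertices, gives a chain map $\theta_K:\mathcal S(|K|)\to C(K)$ that preserves augmentation. Every simplex occurring in $\theta_Kc$ is a face of the smallest simplex containing some point of $|c|$. In particular, $\theta_K\iota$ preserves the chain complex of each simplex, so it is the identity by induction on dimension.

**Definition 2.4** A *$V$-model* of $G$ is a pair $(K,\varphi)$, where $K$ is a $V$-fine triangulation of a polytope in $X$ and $\varphi:C(K)\to C(K)$ is an augmentation preserving chain map such that $b_\sigma\to_Vb_\tau$ whenever $\tau$ occurs in $\varphi\sigma$.

**Lemma 2.4** *For every $V\in\mathcal N$ and every finite $F\subseteq X$, there is a $V$-model with $F\subseteq|K|$.*

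*Proof* Write $G=gp^{-1}$. Choose a polytope $P\subseteq X$ containing $F$ and a continuous map $\pi:D\to P$ with $\pi(y)-y\in V/2$. Let $K$ be a $V/2$-fine triangulation of $P$, and let $d=\dim P$. The sets $Z_\sigma=p^{-1}(\sigma)$ are compact, and they are acyclic by (F1).

Take an open cover $\mathcal U_d$ of $p^{-1}(P)$ whose members have $K$-small images under $\pi g$. By (F2), we can choose successive refinements $\mathcal U_{d-1},\dots,\mathcal U_0$ such that, for every $\sigma$, the reduced $k$-cycles of $C(Z_\sigma,\mathcal U_k)$ bound in $C(Z_\sigma,\mathcal U_{k+1})$.

Send each vertex $\sigma$ to a point $\xi\sigma\in Z_\sigma$. Inductively, for each $k$-simplex choose $\xi\sigma\in C_k(Z_\sigma,\mathcal U_k)$ with $\partial\xi\sigma=\xi\partial\sigma$. Let $\varphi$ be $\xi$ followed by $\pi g$ and by (1).

If $\tau$ occurs in $\varphi\sigma$, there is $z\in Z_\sigma$ such that $\tau$ and $\pi g(z)$ lie in a common simplex. Then $b_\sigma-p(z)\in V$ and $b_\tau-g(z)\in V$, as required. $\square$

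For a degree preserving linear map $A$ of $C(K)$, not necessarily a chain map, put
$$\Lambda(A)=\sum_k(-1)^k\operatorname{tr}\big(A|_{C_k(K)}\big).$$
For $U\subseteq X$, let $\chi_U$ be the projection that keeps a simplex $\sigma$ if $b_\sigma\in U$ and sends it to $0$ otherwise. The next lemma is the main step.

**Lemma 2.5** *Suppose that $U$ has the gap $8V$ and that $\operatorname{codim}W(U)>w(V)$. Then there are $V'\in\mathcal N$ and a finite set $F\subseteq X$ such that $\Lambda(\chi_U\varphi)=0$ for every $V'$-model $(K,\varphi)$ with $F\subseteq|K|$.*

*Proof* **Step 1: chains that avoid the stable set.** Take a polytope $P_0\subseteq X$ of dimension $d=w(V)$ with $D\subseteq P_0+V$, and a $V$-fine triangulation $K_0$ of $P_0$. By compactness, $D\subseteq F_0+V$ for a finite set $F_0\subseteq P_0$. Hence there is a continuous map $\pi:D+V\to P_0$ with $\pi(x)-x\in2V$.

For $\sigma\in K_0$, the set $O_\sigma=X\cap(\sigma+V)$ is open, convex and nonempty. Since $\operatorname{codim}W(U)>d$, the set $O_\sigma\setminus W(U)$ is nonempty and has zero reduced homology in degrees below $d$. By induction on dimension, we obtain an augmentation preserving chain map
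$$h:C(K_0)\to\mathcal S(X),\qquad |h\sigma|\subseteq O_\sigma\setminus W(U).$$

The union $C$ of the sets $|h\sigma|$ is compact and misses $W(U)$. By Lemma 2.3(a), there are $N\geq1$ and $V'\in\mathcal N$, with $2V'\subseteq V$, such that
$$\text{no }V'\text{-chain }x^0,\dots,x^N\text{ in }U\text{ starts in }C+2V'.\tag{2}$$
Choose a finite set $F\subseteq C$ and a Schauder projection $\pi':C\to\operatorname{co}F$ with $\pi'(x)-x\in V'$.

**Step 2: a small homotopy.** Let $(K,\varphi)$ be a $V'$-model with $F\subseteq|K|$. Let $L$ be the subcomplex of simplices contained in $D+V$. Since $2V'\subseteq V$, the map $\varphi$ takes values in $C(L)$. Consider
$$\mu=\pi'_\#\,h\,\theta_{K_0}\,\pi_\#\,\iota:\ C(L)\to\mathcal S(|K|).$$
For every $\sigma\in L$, both $\iota\sigma$ and $\mu\sigma$ are supported in the convex set $|K|\cap(\sigma+5V)$. The acyclic carrier theorem gives a chain homotopy between $\iota$ and $\mu$ with the same supports. Applying $\theta_K$, we obtain $Q:C_k(L)\to C_{k+1}(K)$ such that
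$$\mathrm{id}-\theta_K\mu=\partial Q+Q\partial\quad\text{on }C(L),$$
and $b_\tau-b_\sigma\in6V$ whenever $\tau$ occurs in $Q\sigma$.

Put $\psi=\theta_K\mu\varphi$ and $\beta=Q\varphi$. Then
$$\varphi-\psi=\partial\beta+\beta\partial.\tag{3}$$
If $\tau$ occurs in $\psi\sigma$, then $b_\tau\in C+2V'$. If $\tau$ occurs in $\beta\sigma$, then $b_\sigma\to_{7V}b_\tau$.

**Step 3: high iterates.** Write $\chi=\chi_U$, fix $n\ge N$, and put $M=\chi(\varphi\chi)^n$. A nonzero matrix entry of $M\psi$ would give a chain excluded by (2), so $M\psi=0$. Since $M\beta$ and $\partial$ have degrees $1$ and $-1$, we have $\Lambda(M\beta\partial)=-\Lambda(\partial M\beta)$. Thus (3) gives
$$\Lambda\big((\chi\varphi)^{n+1}\big)=\Lambda(M\varphi)=\Lambda\big((M\partial-\partial M)\beta\big).\tag{4}$$

Because $\varphi$ commutes with $\partial$, the operator $M\partial-\partial M$ is a sum of $n+1$ products. Each is obtained from $M$ by replacing one factor $\chi$ with $\chi\partial-\partial\chi$. The latter has a nonzero entry from $\sigma$ to $\tau$ only if $\tau$ is a face of $\sigma$ and exactly one of $b_\sigma,b_\tau$ lies in $U$.

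Suppose that one of these products, multiplied by $\beta$, has a nonzero diagonal entry. We obtain a cyclic sequence of simplices with $n$ steps given by $\varphi$, one step given by $\beta$, and one such passage from $\sigma$ to $\tau$. All its other barycenters lie in $U$. Of the two points $b_\sigma,b_\tau$, keep only the one outside $U$. Since they differ by a vector of $V'$, the resulting sequence is a closed $8V$-chain in $U+8V$ that is not contained in $U$. This is impossible, because $8V$ is a gap. Hence (4) is zero.

**Step 4: the first iterate.** Over the algebraic closure of the coefficient field, let $\lambda_1,\dots,\lambda_s$ be the distinct nonzero eigenvalues of $\chi\varphi$. There are constants $c_j$ such that
$$\Lambda\big((\chi\varphi)^m\big)=\sum_jc_j\lambda_j^m\qquad(m\ge1).$$
By Step 3, this sum vanishes for all $m>N$. The Vandermonde determinant shows that every $c_j$ is zero. Therefore $\Lambda(\chi\varphi)=0$. $\square$

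## 3. The Fixed Point Theorem

We now take $E=\prod_iE_i$, $X=\prod_iX_i$ and $D=\prod_iD_i$.

**Theorem 3.1** *Let $I$ be a nonempty set. For each $i\in I$, let $X_i$ be a convex subset of a Hausdorff locally convex space $E_i$, let $D_i\subseteq X_i$ be nonempty and compact, and let $S_i,T_i:X\rightrightarrows X_i$ satisfy:*

*1) $G_i(x):=\overline{S_i}(x)\cap D_i\subseteq T_i(x)$ for every $x\in X$;*

*2) $G_i$ is admissible, as is the case if its values are nonempty and convex, or acyclic.*

*Let $G=\prod_iG_i$, and let $\mathcal V\subseteq\mathcal N$ be totally ordered by inclusion. Then there is $x^*\in D$ such that $x_i^*\in G_i(x^*)\subseteq T_i(x^*)$ for all $i$, and the following hold.*

*(i) Every isolating neighborhood $U$ of $x^*$ satisfies $\operatorname{codim}W(U)<\infty$. If $U$ has a gap $V\in\mathcal V$, then*
$$\operatorname{codim}W(U)\le w(V/8).$$

*(ii) Either $\operatorname{codim}W(U)<\infty$ for every closed neighborhood $U$ of $x^*$, or, for every such $U$, the point $x^*$ belongs to a nondegenerate continuum contained in $R(U)$.*

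*(iii) If $X$ is infinite dimensional, then $W(U)$ contains a nondegenerate continuum for every closed neighborhood $U$ of $x^*$.*

When $E$ is normed, one can take for $\mathcal V$ all open balls centered at $0$.

*Proof* The map $G$ is admissible by Lemma 2.1(b).

(i) Suppose that no fixed point satisfies (i). Then the compact set $\operatorname{Fix}G$ is covered by the interiors of isolating sets $U_1,\dots,U_m$, where $m=0$ if it is empty. Each $U_k$ can be taken to satisfy one of two conditions: either $\operatorname{codim}W(U_k)=\infty$, or $U_k$ has a gap $V_k\in\mathcal V$ with $\operatorname{codim}W(U_k)>w(V_k/8)$.

For nonempty $A\subseteq\{1,\dots,m\}$, the set $U_A=\bigcap_{k\in A}U_k$ is isolating, and
$$\operatorname{codim}W(U_A)\ge\max_{k\in A}\operatorname{codim}W(U_k).$$
Lemma 2.5 applies to $U_A$. This is clear if the maximum is infinite. Otherwise, the smallest of the $V_k$, $k\in A$, is a gap of $U_A$ for which the required inequality holds.

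Intersect the finitely many neighborhoods of $0$ provided by Lemma 2.5 and by Lemma 2.3(d), and take the union of the finite sets provided by Lemma 2.5. Lemma 2.4 then gives a single model $(K,\varphi)$ with two properties:

- $\Lambda(\chi_{U_A}\varphi)=0$ for every nonempty $A$;
- $b_\sigma\in U_1\cup\dots\cup U_m$ whenever $\sigma$ occurs in $\varphi\sigma$.

Since $|K|$ is convex and $\varphi$ preserves augmentation, the Hopf trace formula gives $\Lambda(\varphi)=1$. By inclusion and exclusion,
$$1=\Lambda(\chi_{U_1\cup\dots\cup U_m}\varphi)=\sum_{A\ne\emptyset}(-1)^{|A|+1}\Lambda(\chi_{U_A}\varphi)=0.$$
This contradiction yields a fixed point $x^*$ satisfying (i).

(ii) Suppose that the second alternative fails for a closed neighborhood $U_0$. Then $\{x^*\}$ is a component of the compact set $R(U_0)$. Let $U$ be any closed neighborhood of $x^*$. Components and quasicomponents coincide in compact Hausdorff spaces, so there is a relatively clopen set $Y\subseteq R(U_0)$ with $x^*\in Y\subseteq\operatorname{int}(U\cap U_0)$.

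For small $V\in\mathcal N$, the closed set $U'=X\cap(Y+\operatorname{cl}V)$ lies in $U\cap U_0$ and misses $R(U_0)\setminus Y$. Then
$$R(U')\subseteq R(U_0)\cap U'=Y\subseteq\operatorname{int}U'.$$
By Lemma 2.3(c), $U'$ is isolating. Hence $\operatorname{codim}W(U)\le\operatorname{codim}W(U')<\infty$.

(iii) In the second case of (ii), use $R(U)\subseteq W(U)$. In the first case, Lemma 2.2(c) gives a polytope $P$ with $\dim(W(U)\cap P)\ge1$. A compact metric space of positive dimension has a nondegenerate component. $\square$

By Lemma 2.1(a), the theorem covers the setting of [15].

**Corollary 3.1** *Under the hypotheses of [15, Theorem 3.1], the fixed point can be chosen to satisfy (i)–(iii). It is enough to assume that each $D_i$ is compact, that $\overline{S_i}\subseteq T_i$, and that all the maps $\overline{S_i^V}$ have nonempty convex values.*

For one factor we obtain the following extension of Browder's theorem.

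**Corollary 3.2** *Let $X$ be an infinite dimensional convex subset of a Hausdorff locally convex space, and let $D\subseteq X$ be compact. Suppose that $T:X\rightrightarrows X$ contains an admissible map $G:X\rightrightarrows D$. Then $T$ has a fixed point $x^*$ such that, for every neighborhood $U$ of $x^*$, the initial points of the orbits of $T$ in $U$ include a nondegenerate continuum. In particular, $x^*$ is non-ejective.*

*Proof* Apply (iii) with $S=G$. Every neighborhood contains a closed one, and orbits of $G$ are orbits of $T$. $\square$

**Corollary 3.3** *Assume the hypotheses of Theorem 3.1, and let $x^*$ be the point given there.*

*(a) Suppose that $R(X)$ is totally disconnected. Then, for every closed neighborhood $U$ of $x^*$, there is a finite set $J\subseteq I$ such that $W(U)$ projects onto $\prod_{i\notin J}X_i$.*

*(b) Suppose that each fixed point of $G$ has a neighborhood containing only one two-sided orbit. Then the initial points of orbits converging to $x^*$ include a closed set of finite codimension. This set projects onto $\prod_{i\notin J}X_i$ for some finite $J\subseteq I$.*

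*Proof* (a) The second case of (ii) is excluded, so Lemma 2.2(b) applies.

(b) Take a closed neighborhood $U$ of $x^*$ whose only two-sided orbit is the constant one at $x^*$. It is isolating by Lemma 2.3, so $W(U)$ has finite codimension. An orbit in $U$ lies in the compact set $U\cap D$ after its first step. Taking limits of its translates shows that each of its cluster points lies on a two-sided orbit in $U$. The orbit therefore converges to $x^*$. Lemma 2.2(b) completes the proof. $\square$

The following examples show the limits of the theorem. In each, $D=X$ is compact and convex, and $G$ is single-valued and continuous.

*Example 3.1 (The bound in (i) is attained.)* Let $\kappa(t)=\max\{-1,\min\{1,t\}\}$, $X=[-1,1]^I$ and $G_i(x)=\{\kappa(-2x_i)\}$. The only fixed point is $0$. For finite $J\subseteq I$, put
$$U=\{x\in X:|x_j|\le\tfrac12\text{ for }j\in J\},\qquad V=\{v:|v_j|<\tfrac18\text{ for }j\in J\}.$$
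On a closed $V$-chain in $U+V$, let $r$ be the largest modulus of a coordinate in $J$. Then $\frac58>r\ge\min\{1,2r-\frac14\}-\frac18$, so $r\le\frac38$. Thus $V$ is a gap of $U$.

The polytope $[-1,1]^J\times\{0\}$ shows that $w(V/8)\le|J|$. Since $W(U)=\{x\in X:x_j=0\text{ for }j\in J\}$, Lemma 2.2(c) gives $\operatorname{codim}W(U)\ge|J|$. Hence equality holds in (i).

No nonconstant orbit converges to $0$, so Corollary 3.3(b) needs its additional hypothesis. For finite $I=J$ we have $W(U)=\{0\}$, so (iii) needs infinite dimension.

*Example 3.2 (Isolation is needed in (i), even for an affine map with one fixed point.)* Let
$$X=\{(x_0,x_1,\dots)\in\mathbb R^{\mathbb N}:\ |x_m+\dots+x_n|\le1\text{ for all }m\le n\},$$
and let $G$ be the left shift. Its only fixed point is $0$. For $U=\{x\in X:|x_0|\le\frac12\}$, the set $W(U)$ consists of the $x\in X$ with $\sup_n|x_n|\le\frac12$.

Put $s_0=0$, $s_k=x_0+\dots+x_{k-1}$, and
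$$h_n(x)=\big(x_0,\dots,x_{n-1},\ \min_{k\le n}s_k-s_n,\ 1,\ 0,\ 0,\dots\big).$$
All partial sums of $h_n(x)$ lie in an interval of length one. Hence $h_n$ maps $X$ continuously into $X\setminus W(U)$, and it leaves the first $n$ coordinates unchanged. By Lemma 2.2(a), $\operatorname{codim}W(U)=\infty$.

*Example 3.3 (Dimension one is optimal in (iii).)* On the infinite dimensional set
$$X=\{(s,t,y)\in[-1,1]\times[0,1]\times\mathbb R^{\mathbb N}:\ 0\le y_k\le t\text{ for all }k\},$$
consider the map
$$(s,t,y)\mapsto\Big((1-\sqrt t)\,s+\sqrt t\,\sin(\ln t),\ \frac t{1+t},\ 0\Big),$$
extended continuously to $t=0$. Its fixed points form the segment $\{t=0\}$.

On an orbit with $t_0>0$ we have $t_n=1/(n+1/t_0)$. The numbers $\ln t_n$ tend to $-\infty$ with increments tending to $0$, and they vary by less than $\ln2$ for $m\le n\le2m$. Thus, for arbitrarily large $m$, we have $\sin(\ln t_n)\ge\frac12$ throughout this range. For these $m$,
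$$\tfrac12-s_{2m}\le\tfrac32\prod_{n=m}^{2m-1}(1-\sqrt{t_n}),$$
and the right side tends to $0$. Hence $\limsup s_n\ge\frac12$, and similarly $\liminf s_n\le-\frac12$. For every fixed point $(s^*,0,0)$, the neighborhood $U=\{|s-s^*|\le\frac14\}$ therefore has as its stable set the segment $U\cap\{t=0\}$.

## 4. Application to Equilibrium Theory

### 4.1 The Model

We use Yuan's model, as presented in [15]. An *abstract economy* is a family $\Gamma=(X_i,A_i,P_i,B_i)_{i\in I}$. Agent $i$ has the action set $X_i$, the constraint maps $A_i,B_i:X\rightrightarrows X_i$ and the preference map $P_i:X\rightrightarrows X_i$.

**Definition 4.1** A point $x^*\in X$ is an *equilibrium* of $\Gamma$ if $x_i^*\in\overline{B_i}(x^*)$ and $A_i(x^*)\cap P_i(x^*)=\emptyset$ for all $i$.

Put $M_i=A_i\cap P_i$ and $O_i=\{x\in X:M_i(x)\neq\emptyset\}$. Given compact sets $D_i\subseteq X_i$, the *adjustment map* is $G=\prod_iG_i$, where
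$$G_i(x)=\begin{cases}\overline{M_i}(x)\cap D_i,&x\in O_i,\\[2pt] \overline{B_i}(x)\cap D_i,&x\notin O_i.\end{cases}$$
Up to closure, an agent who has a feasible improvement moves to one, and the other agents move within their constraints. This is essentially the map used in the proof of [15, Theorem 4.1].

### 4.2 Equilibria and Their Stable Sets

**Theorem 4.1** *Let $\Gamma$ be an abstract economy such that, for each $i\in I$:*

*1) $X_i$ is a convex subset of a Hausdorff locally convex space, and $D_i\subseteq X_i$ is nonempty and compact;*

*2) $O_i$ is open, and $M_i(x)\subseteq B_i(x)$ for all $x\in X$;*

*3) $G_i(x)$ is acyclic for all $x\in X$;*

*4) $x_i\notin\overline{M_i}(x)$ for all $x\in O_i$.*

*Then $\Gamma$ has an equilibrium $x^*\in D$ satisfying conclusions (i)–(iii) of Theorem 3.1 for the adjustment map. In particular, for every isolating neighborhood $U$ of $x^*$ there is a finite coalition $J$ with the following property: any initial actions of the agents outside $J$ can be completed to the initial point of an orbit that stays in $U$.*

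*Proof* By 2), $\overline{M_i}\subseteq\overline{B_i}$. The graph of $G_i$ is therefore the union of the closed sets
$$\operatorname{Gr}\overline{M_i}\cap(X\times D_i)\qquad\text{and}\qquad\operatorname{Gr}\overline{B_i}\cap\big((X\setminus O_i)\times D_i\big).$$
By 3), Theorem 3.1 applies with $S_i=T_i=G_i$. Condition 4) shows that the resulting fixed point lies in no $O_i$, so it is an equilibrium. The last assertion follows from Lemma 2.2(b). $\square$

By Lemma 2.1(a), the hypotheses of [15, Theorem 4.1] imply 1)–4). For games, we can use the best-reply process.

**Theorem 4.2** *Consider a game with any nonempty set of players. Suppose that the strategy sets are nonempty compact convex subsets of Hausdorff locally convex spaces, and that each payoff is continuous in the product topology and quasiconcave in the player's own strategy. Then some Nash equilibrium $x^*$ satisfies (i)–(iii) for the best-reply map.*

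*Suppose, in addition, that each Nash equilibrium has a neighborhood containing only one two-sided best-reply orbit. Then there is a finite coalition $J$ such that any initial strategies outside $J$ can be completed to the initial point of a best-reply orbit converging to $x^*$.*

*Proof* Each player's best-reply map has a closed graph and nonempty convex values. The fixed points of the product map are the Nash equilibria. Apply Theorem 3.1 and Corollary 3.3(b) with $D_i=X_i$. $\square$

## 5. Concluding Remarks

The hypotheses of the Himmelberg and Hervés-Beloso–Patriche theorems yield a fixed point whose isolating neighborhoods have stable sets of finite codimension. On an infinite dimensional domain, all its local stable sets contain nondegenerate continua. These conclusions concern the existence of suitable orbits and do not imply Lyapunov stability, as Example 3.1 shows.

Example 3.3 has a segment of fixed points. We do not know whether the local stable sets must be infinite dimensional when a continuous self-map of an infinite dimensional compact convex set has only one fixed point.

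## References

[1] Andres, J., Górniewicz, L.: Fixed point index and ejective fixed points of compact absorbing contraction multivalued mappings. J. Nonlinear Convex Anal. 16 (2015)

[2] Begle, E.G.: A fixed point theorem. Ann. of Math. 51, 544–550 (1950)

[3] Browder, F.E.: A further generalization of the Schauder fixed point theorem. Duke Math. J. 32, 575–578 (1965)

[4] Conley, C.: Isolated Invariant Sets and the Morse Index. CBMS Regional Conference Series 38, Amer. Math. Soc. (1978)

[5] Daverman, R.J., Walsh, J.J.: Čech homology characterizations of infinite dimensional manifolds. Amer. J. Math. 103, 411–435 (1981)

[6] Debreu, G.: A social equilibrium existence theorem. Proc. Natl. Acad. Sci. USA 38, 886–893 (1952)

[7] Dowker, C.H.: Homology groups of relations. Ann. of Math. 56, 84–95 (1952)

[8] Eilenberg, S., Montgomery, D.: Fixed point theorems for multi-valued transformations. Amer. J. Math. 68, 214–222 (1946)

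[9] Fan, K.: Fixed-point and minimax theorems in locally convex topological linear spaces. Proc. Natl. Acad. Sci. USA 38, 121–126 (1952)

[10] Fenske, C.C., Peitgen, H.-O.: Repulsive fixed points of multivalued transformations and the fixed point index. Math. Ann. 218, 9–18 (1975)

[11] Glicksberg, I.L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Amer. Math. Soc. 3, 170–174 (1952)

[12] Górniewicz, L.: Topological Fixed Point Theory of Multivalued Mappings, 2nd edn. Springer (2006)

[13] Hatcher, A.: Algebraic Topology. Cambridge University Press (2002)

[14] He, W., Yannelis, N.C.: Equilibria with discontinuous preferences: new fixed point theorems. J. Math. Anal. Appl. 450, 1421–1433 (2017)

[15] Hervés-Beloso, C., Patriche, M.: A fixed point theorem and equilibria of abstract economies with w-upper semicontinuous set-valued maps. arXiv:1304.1033 (2013)

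[16] Himmelberg, C.J.: Fixed points of compact multifunctions. J. Math. Anal. Appl. 38, 205–207 (1972)

[17] Mrozek, M.: Open index pairs, the fixed point index and rationality of zeta functions. Ergodic Theory Dynam. Systems 10, 555–564 (1990)

[18] Nash, J.F.: Equilibrium points in n-person games. Proc. Natl. Acad. Sci. USA 36, 48–49 (1950)

[19] Nussbaum, R.D.: Periodic solutions of some nonlinear autonomous functional differential equations. Ann. Mat. Pura Appl. 101, 263–306 (1974)

[20] Park, S.: Fixed points, intersection theorems, variational inequalities, and equilibrium theorems. Int. J. Math. Math. Sci. 24, 73–93 (2000)

[21] Park, S., Singh, S.P., Watson, B.: Some fixed point theorems for composites of acyclic maps. Proc. Amer. Math. Soc. 121, 1151–1158 (1994)

[22] Siegberg, H.W., Skordev, G.: Fixed point index and chain approximations. Pacific J. Math. 102, 455–486 (1982)

[23] Spanier, E.H.: Algebraic Topology. McGraw-Hill (1966)
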